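# A Tight Additive Threshold for Selecting Characteristic Reviews with Rare Opinions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Characteristic-Review Selection problem asks for at most $k$ reviews whose average opinion vector is close to a target in squared Euclidean distance. Lappas, Crovella and Terzi proved that deciding whether the error can be zero is NP-complete. This excludes multiplicative guarantees, but leaves open how small an error one can reach efficiently. We study collections in which every review has exactly $s$ opinions, for a fixed $s$. For large $s$, we prove that it is NP-hard under randomized reductions to distinguish error zero from error above $(s-O(\sqrt s))/k$. This holds even if the target is the mean of the collection and every opinion has frequency $1/k$. We also give a randomized polynomial-time algorithm with additive error $(s-\Omega(\sqrt s))/k$ for the mean target, provided that no opinion has frequency above $1/k$. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best additive error on these instances is $(s-\Theta(\sqrt s))/k$.

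**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; H.3.3 [Information Search and Retrieval]

## 1. INTRODUCTION

A popular product attracts far more reviews than any customer reads. A site that displays only a few of them would like each opinion to appear about as often as it does in the whole collection. Lappas, Crovella and Terzi [12] formalized this task as the Characteristic-Review Selection (CRS) problem.

Their main theorem is negative. By a reduction from exact cover, it is NP-complete to decide whether some selection has error zero, so no approximation ratio is achievable unless P = NP. That reduction, however, certifies a gap only of order $1/k^2$, and its target need not be the mean of the collection. In comparison, if each review has $s$ opinions, then $k$ random reviews match the mean with expected error at most $s/k$. The question is where, between these two bounds, the problem becomes hard.

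In this paper, we answer this question up to a constant factor in the *second-order* term. We do so for a class of targets that contains the solvable instances of the original reduction.

- **Hardness.** For every large fixed $s$, it is NP-hard under randomized reductions to distinguish error $0$ from error above $(s-C\sqrt s)/k$, where $C$ is an absolute constant. The target is the mean, and all its entries are $1/k$.
- **Algorithm.** For every fixed $s$, a randomized polynomial-time algorithm achieves error $\mathrm{OPT}+(s-\delta\sqrt s)/k$, where $\delta>0$ is an absolute constant. It requires a target that has entries at most $1/k$ and can be matched by a fractional selection. The mean always has the second property.

For mean targets with more frequent opinions, the threshold lies between $(s-C\sqrt s)/k$ and $s/k$, and we do not determine its second-order term. Also, unlike the reduction in [12], ours uses randomness and says nothing about $s=3$.

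**Roadmap:** Section 2 discusses earlier work. Section 3 defines the problem, states our results and proves the lower bound. Section 4 presents the rounding algorithms, and Section 5 combines them. Section 6 concludes.

## 2. RELATED WORK

To our knowledge, the dependence of the achievable error on the review length has not been determined before. Our proofs draw on several lines of work.

**Representative Selection:** Besides [12], Lang and Skowron [11] study committees with prescribed attribute proportions, and Kirk [9] proves that subset selection under kernel discrepancies is NP-hard. Charikar, Newman and Nikolov [7] show that zero discrepancy is hard to distinguish from discrepancy of the worst-case order. Such bounds are tight up to constant factors, which is too coarse to detect the term studied here.

**Hardness of Covering:** The closest lower bounds use Feige's partition systems [8]. Barman, Fawzi and Fermé [5] apply them to concave coverage, and Paccagnan and Gairing [14] to convex congestion costs. They show that independent rounding is optimal when the sets may be arbitrarily large. This approach already accounts for the leading term $s/k$, and our contribution is the term $\sqrt s$. We keep Feige's framework and use an affine plane as the partition system. Random sparsification of hard instances is due to Trevisan [18], and Lee, Svensson and Thiery [13] use it for set packing.

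**Beating Random Sampling:** Shearer [16] gains a $1/\sqrt d$ fraction over a random cut in triangle-free graphs of degree $d$. Barak *et al.* [4] obtain such gains for bounded-degree constraint problems. Our `Tilt` algorithm uses their idea of fixing some variables at random and letting the others respond. In CRS, degrees are unbounded and triangles can erase the gain. We therefore add a second rounding that profits from the same triangles. Bansal, Srinivasan and Svensson [3] earlier combined a lifted relaxation with strong negative correlation, in a scheduling problem.

## 3. PROBLEM DEFINITION

### 3.1 Preliminaries

A collection $\mathcal R$ consists of reviews $R_1,\dots,R_n$, not necessarily distinct. Each is a subset of $m$ opinions, which we identify with its 0/1 vector. These vectors are the columns of a matrix $\mathbf R$. We write $K_{ii'}=|R_i\cap R_{i'}|$. For a vector $x$, $\|x\|$ is its Euclidean norm and $|x|$ is the sum of its entries. Sums over pairs range over ordered pairs.

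The *opinion vector* of a nonempty selection $\mathcal S$ is $\pi(\mathcal S)=\mathbf R1_{\mathcal S}/|\mathcal S|$. Its *error* for a rational target $\tau\in[0,1]^m$ is
$$\mathrm{err}(\mathcal S)=\|\pi(\mathcal S)-\tau\|^2 .$$
Opinions that occur in no review and have target zero are ignored. In our hard instances, all other opinions can be taken to be positive opinions on distinct features.

A *Label Cover* instance is a bipartite graph whose left vertices have equal degree. Each edge $g$ carries a map $\varphi_g$ from the left alphabet $[L]$ to the right alphabet. Labels $a_u$ and $b_v$ satisfy $g=(u,v)$ if $\varphi_g(a_u)=b_v$. The PCP and parallel repetition theorems give the following.

**Fact 1** ([2, 15], see also [8]). *There is an integer $\kappa_0$ such that, for every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish satisfiable Label Cover instances from those in which every labeling satisfies at most an $\varepsilon$ fraction of the edges. Both alphabets have size at most $\varepsilon^{-\kappa_0}$.*

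We also use an elementary bound. A uniformly random bijection between $N$-element sets takes prescribed values at $t$ given points with probability at most
$$\frac{1}{N(N-1)\cdots(N-t+1)}\le (N!)^{-t/N}\le (e/N)^t. \tag{1}$$

### 3.2 The CRS problem

**Problem 1 (CRS [12]).** *Given $\mathcal R$, $\tau$ and $k\le n$, find a selection $\mathcal S$ with $1\le|\mathcal S|\le k$ of minimum error. We denote this minimum by $\mathrm{OPT}$.*

An instance is *$s$-uniform* if every review has exactly $s\geq 1$ opinions. A target is *rare* if its entries are at most $1/k$. It is *attainable* if $\mathbf Rw=k\tau$ for some $w\in[0,1]^n$ with $|w|=k$.

The mean $\pi(\mathcal R)$ is attainable, with $w_i=k/n$. So is every rare target with $\mathrm{OPT}=0$ in an $s$-uniform instance. Indeed, an opinion covered by an optimal $\mathcal S$ has target at least $1/|\mathcal S|$, which forces $|\mathcal S|=k$.

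**Theorem 1.** *There is an absolute constant $C$ such that, for every fixed $s>C^2$, the following task is NP-hard under randomized polynomial-time reductions. Given an $s$-uniform instance with $\tau=\pi(\mathcal R)=(1/k,\dots,1/k)$, distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}>(s-C\sqrt s)/k$.*

**Theorem 2.** *Let $\delta=10^{-6}$. For every fixed $s$, there is a randomized polynomial-time algorithm for $s$-uniform instances with a rare, attainable target that, with probability at least $2/3$, returns a selection with*
$$\mathrm{err}(\mathcal S)\le \mathrm{OPT}+\frac{s-\delta\sqrt s}{k}.$$

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $s$ be large and fixed. On $s$-uniform instances with rare, attainable targets, the best additive error achievable in randomized polynomial time is $(s-\Theta(\sqrt s))/k$. The lower bound persists if $\mathrm{OPT}$ may also be multiplied by any finite factor.*

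*Proof.* The upper bound is Theorem 2. An algorithm with error at most $\alpha\,\mathrm{OPT}+(s-C\sqrt s)/k$ would separate the two cases of Theorem 1. □

### 3.3 The reduction

Let $s\ge484$. Choose a prime $q$ with $\sqrt s/2\le q\le\sqrt s$, and put $r=\lfloor s/q\rfloor$. Then $q\ge11$ and $r\le4q$. Take an instance from Fact 1 with $\varepsilon=1/(3q^{13})$. It has $L\le q^\kappa$, where $\kappa=14\kappa_0$.

**Clouds and ports.** A *cloud* is a tuple $(u;g_1,\dots,g_r;z)$. Here $u$ is a left vertex, $g_1,\dots,g_r$ are edges at $u$ with repetition allowed, and $z\in\mathbb F_q$. Let $k$ be the number of clouds. A cloud has one *port* for each $g_t$. This port is located at the right endpoint of $g_t$, and its *slot* is $z$. We order the slots as $0,\dots,q-1$.

**Planes.** A right vertex $v$ has the same number $N_v$ of ports in every slot. We create $N_v$ disjoint copies of $\mathbb F_q^2$ for $v$, called *planes*, whose points are opinions. For each slot, we match its ports at $v$ to these planes by a uniformly random bijection. For each plane and each right label $b$, we choose a uniformly random permutation $H_b$ of $\mathbb F_q$. All choices are independent. There are $rk/q\le4k$ planes, and the ports of one cloud lie in different planes.

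**Reviews.** Each cloud has one review for every $(a,\xi)\in[L]\times\mathbb F_q$. Consider a port of the cloud, with edge $g$ and slot $z$. In the plane of that port, the review covers the line
$$\{(x,\beta x+z):x\in\mathbb F_q\},\qquad \beta=H_{\varphi_g(a)}(\xi).$$
We call $(\varphi_g(a),\xi)$ the *key* of the review in this plane, and $\beta$ its *slope*. Finally, each cloud has $s-rq$ private opinions, covered by all its reviews. For fixed $s$, the construction takes polynomial time.

**Lemma 1.** *The instance is $s$-uniform, $m=sk$, and every entry of $\pi(\mathcal R)$ is $1/k$. If the Label Cover instance is satisfiable, then $\mathrm{OPT}=0$ for this target.*

*Proof.* The first two claims follow by counting. There are $kqL$ reviews. At each port, every slope is used by exactly $L$ reviews, because each $H_b$ is a permutation. A point $(x,y)$ with $x\ne0$ is thus covered $L$ times from each slot. A point $(0,z)$, like a private opinion, is covered by exactly the $qL$ reviews of one cloud. So every opinion has frequency $1/k$.

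Given a satisfying labeling, select $(a_u,0)$ in each cloud of $u$. In a plane of $v$, the $q$ selected lines all have slope $H_{b_v}(0)$, and their intercepts differ. Every opinion is therefore covered exactly once. □

### 3.4 Soundness

Assume now that no labeling satisfies more than an $\varepsilon$ fraction of the edges. Fix a selection $\mathcal S$ of at most $k$ reviews, specified by their clouds and indices before the random choices are made. Let $\rho=|\mathcal S|/k$, and let $\ell_j$ be the number of selected reviews that cover opinion $j$. Then
$$|\mathcal S|^2\,\mathrm{err}(\mathcal S)=\sum_j(\ell_j-\rho)^2. \tag{2}$$

The *trace* of a port with edge $g$ is the set of labels $\varphi_g(a)$ over the selected reviews $(a,\xi)$ of its cloud. If the cloud has more than $3q$ selected reviews, we define the trace to be empty instead. A port is *repeating* if its trace meets the trace of a port in an earlier slot of the same plane.

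For a given plane, let $T$ be the number of selected reviews that meet it, and let $\lambda$ be its number of repeating ports. Let $d_\beta$ be the number of distinct keys of selected reviews with slope $\beta$. The plane is *light* if $T\le3q$.

**Lemma 2.** *A light plane contributes at least $qT-12\sum_\beta d_\beta^2-72q\lambda$ to (2). Any other plane contributes at least $qT$.*

*Proof.* Let $t_{z\beta}$ count the selected reviews with slot $z$ and slope $\beta$, and put $t_\beta=\sum_z t_{z\beta}$. Lines of different slopes meet exactly once. Expanding the squares shows that the contribution equals
$$(T-\rho q)^2+\sum_\beta\Big(q\sum_z t_{z\beta}^2-t_\beta^2\Big).$$
Each summand is nonnegative by Cauchy–Schwarz. If $T>3q$, the first term is at least $(2T/3)^2\ge qT$.

Suppose $T\le3q$, and let $u_\beta$ be the number of slots with $t_{z\beta}>0$. We claim that the summand of $\beta$ is at least $qt_\beta-12u_\beta^2$. This is clear if $u_\beta=0$. If $u_\beta>q/2$, it holds because $qt_\beta\le3q^2\le12u_\beta^2$. Otherwise, write $t=t_\beta$ and $u=u_\beta$. By Cauchy–Schwarz, the summand is at least
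$$t^2(q/u-1)=qt-u^2+(t-u)\big(t(q/u-1)-u\big)\ge qt-u^2,$$
since $t\ge u$ and $q/u\ge2$. This proves the claim.

In a light plane, ports that are not repeating have pairwise disjoint sets of keys. Hence $u_\beta\le d_\beta+\lambda$. Since $\sum u_\beta\le3q$,
$$\sum u_\beta^2\le\sum u_\beta d_\beta+3q\lambda\le\tfrac12\sum u_\beta^2+\tfrac12\sum d_\beta^2+3q\lambda .$$
So $\sum u_\beta^2\le\sum d_\beta^2+6q\lambda$, and the lemma follows. □

The next two lemmas bound the two losses.

**Lemma 3.** *With probability at least $1-q^{-(\kappa+3)k}$, at most $(2\kappa+7)k$ ports are repeating.*

*Proof.* Call a label *popular* at $v$ if it lies in the traces of at least a $q^{-6}$ fraction of the ports at $v$. Traces have size at most $3q$, so at most $3q^7$ labels are popular at $v$. Call a port popular if its trace contains a popular label. These notions depend only on $\mathcal S$.

For a left vertex $u$, let $f_u$ be the maximum over $a$ of the fraction of edges $g$ at $u$ for which $\varphi_g(a)$ is popular. Give each left vertex its maximizing label, and each right vertex a random popular label if it has one. This shows that the average of $f_u$ is at most $3q^7\varepsilon=q^{-6}$. Thus $f_u\le q^{-3}$ for all but a $q^{-3}$ fraction of the left vertices.

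For such a vertex $u$, consider the tuples $(g_1,\dots,g_r)$ for which some $a$ has at least $\kappa+3$ popular projections. Their fraction is at most $L(rq^{-3})^{\kappa+3}\le q^{-3}$. So in all but $2q^{-3}k$ clouds, each selected review makes at most $\kappa+3$ ports popular. The number of popular ports is therefore at most
$$(\kappa+3)k+2q^{-3}rk\le(\kappa+4)k .$$

The trace of any other port at $v$ meets at most $3q\cdot q^{-6}\cdot qN_v=3q^{-4}N_v$ traces at $v$. Fix $t$ ports that are not popular. For each, fix a partner in an earlier slot at the same vertex whose trace it meets. Expose the bijections in slot order. By (1), the probability that all $t$ ports share planes with their partners is at most the product of their factors $e/N_v$.

Sum over partners and over sets of $t=(\kappa+3)k$ ports. The probability that $t$ ports are repeating without being popular is at most
$$\binom{rk}{t}(3eq^{-4})^t\le(12e^2q^{-3})^t\le q^{-t}.\qquad□$$

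**Lemma 4.** *There is an absolute constant $C_2$ such that, with probability at least $1-q^{-(\kappa+3)k}$, the total of $\sum_\beta d_\beta^2$ over all light planes is at most $C_2qk$.*

*Proof.* Condition on the bijections between ports and planes. The planes are then independent, and a light plane has at most $3q$ keys. Fix a set $B$ of slopes and positive integers $t_\beta$ for $\beta\in B$. Applying (1) to each $H_b$ gives
$$\Pr[d_\beta=t_\beta\text{ for all }\beta\in B]\le\prod_{\beta\in B}\binom{3q}{t_\beta}\Big(\frac eq\Big)^{t_\beta}\le\prod_{\beta\in B}\frac{(3e)^{t_\beta}}{t_\beta!}.$$
Let $\theta=(\ln q)/(6q)$. Expanding $\prod_\beta\big(1+(e^{\theta d_\beta^2}-1)\big)$, we obtain
$$\mathbb E\,e^{\theta\sum_\beta d_\beta^2}\le\Big(1+\sum_{t=1}^{3q}\big(e^{\theta t^2}-1\big)\frac{(3e)^t}{t!}\Big)^q .$$
The function $t/\ln(et)$ increases for $t\ge1$, so $\theta t^2\le\frac t2\ln(et)$ for $1\le t\le3q$. Using $e^x-1\le xe^x$, the inner sum is at most $C_1\theta$, where
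$$C_1=\sum_{t\ge1}t^2(et)^{t/2}\frac{(3e)^t}{t!}<\infty .$$
The expectation is thus at most $e^{C_1\theta q}$ for each of at most $4k$ light planes. By Markov's inequality, the total exceeds $C_2qk$ with probability at most $q^{-(C_2-4C_1)k/6}$. Take $C_2=4C_1+6(\kappa+3)$. □

*Proof of Theorem 1.* Lemma 1 handles satisfiable instances. In the other case, there are at most $(eqL)^k\le q^{(\kappa+2)k}$ selections. With probability at least $1-2q^{-k}$, the bounds of Lemmas 3 and 4 hold for all of them. Each review meets $r$ planes, so Lemma 2 gives
$$|\mathcal S|^2\,\mathrm{err}(\mathcal S)\ge rq|\mathcal S|-C_3qk,\qquad C_3=12C_2+72(2\kappa+7).$$
If $|\mathcal S|\ge k/2$, then $rq>s-q$ yields $\mathrm{err}(\mathcal S)>(s-q-4C_3q)/k$.

If $|\mathcal S|<k/2$, we use $\ell_j^2\ge\ell_j$ and $m=sk$ in (2). This gives $|\mathcal S|^2\,\mathrm{err}(\mathcal S)\ge s|\mathcal S|(1-\rho)$, and hence $\mathrm{err}(\mathcal S)\ge s/k$.

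The theorem follows with $C=1+4C_3$, which exceeds $\sqrt{484}$. □

## 4. ALGORITHMS

From now on, the instance is $s$-uniform and the target is rare and attainable. Linear programming gives a vector $w\in[0,1]^n$ with $|w|=k$ and $\mathbf Rw=k\tau$. Since $|\tau|=s$, we have
$$\|\tau\|^2\le s/k\qquad\text{and}\qquad\langle R_i,\tau\rangle\le s/k. \tag{3}$$

Comparing with the fractional optimum cannot prove Theorem 2. For example, let the reviews be the lines of a projective plane of order $s-1$, with the mean target and $k=s-1$. Any two reviews share exactly one opinion, so every selection has error above $(s-2)/k$. We will need a relaxation that uses the existence of a good integral solution.

### 4.1 The `Pipage` algorithm

The following quadratic form measures progress relative to random sampling:
$$Q(x)=\big\|\mathbf Rx-|x|\tau\big\|^2-s\|x\|^2 .$$
Our first tool is the pipage rounding of Ageev and Sviridenko [1].

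**Lemma 5.** *Given $u\in[0,1]^n$ with $|u|=k$, one can find in polynomial time a selection of exactly $k$ reviews with $k^2\,\mathrm{err}(\mathcal S)\le sk+Q(u)$.*

*Proof.* On the hyperplane $|u|=k$, the form $Q(u)$ equals $\sum_{i\ne i'}K_{ii'}u_iu_{i'}$ plus an affine function. It is therefore concave when mass moves between two coordinates. Take two fractional coordinates and move mass until one becomes integral. One of the two directions does not increase $Q$. At most $n$ such steps give a vector $1_{\mathcal S}$, and $Q(1_{\mathcal S})=k^2\,\mathrm{err}(\mathcal S)-sk$. □

In particular, `Pipage`$(w)$ has error at most $(sk-s\|w\|^2)/k^2\le s/k$. This bound does not need the target to be rare.

To handle vectors of the wrong total mass, let $F=\{i:w_i>1/2\}$ and define
$$u(x)=\frac x2+\Big(1-\frac{|x|}{2k}\Big)w .$$

**Lemma 6.** *If $x\in[0,1]^n$ vanishes on $F$ and $|x|\le2k$, then $u(x)\in[0,1]^n$, $|u(x)|=k$, and $Q(u(x))\le Q(x)/4$.*

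*Proof.* The first two claims follow from the definitions. For the third, note that $\mathbf Ru(x)-k\tau=(\mathbf Rx-|x|\tau)/2$ and $u(x)\ge x/2\ge0$. □

### 4.2 The local relaxation

For a review $h$, let $N(h)$ be the set of reviews that share an opinion with it. In the spirit of Sherali and Adams [17], our relaxation has three kinds of variables:

- a vector $p\in[0,1]^n$ that vanishes on $F$ and satisfies $0.99k\le|p|\le k$;
- numbers $y_{ii'}\ge0$ for $i\ne i'$;
- for each $h$, a distribution $\nu_h$ on subsets of $N(h)$ of size at most $s^2$.

A set drawn from $\nu_h$ must contain each $i\in N(h)$ with probability $p_i$. It must contain each pair of distinct $i,i'\in N(h)$ with probability $y_{ii'}$. Subject to these linear constraints, we minimize
$$V=\big\|\mathbf Rp-|p|\tau\big\|^2+\sum_{i\ne i'}K_{ii'}y_{ii'} .$$
This convex quadratic program has $n^{O(s^2)}$ variables. It can be solved exactly in time polynomial in its size [10].

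Put $\mu=\mathbf Rp$, and call opinion $j$ *good* if $\mu_j\le2$. Let $\eta=\delta\sqrt s\,k$.

**Lemma 7.** *Suppose $\mathrm{OPT}\le\delta\sqrt s/k$ and $s\|w\|^2\le\eta$. Then the program is feasible, and an optimal solution satisfies $V\le25\eta$ and $\sum_{j\text{ good}}\mu_j^2\ge0.9sk$.*

*Proof.* Take an optimal selection $\mathcal S^*$, of size $\rho k$, and let $\ell=\mathbf R1_{\mathcal S^*}$. Then $\|\ell-\rho k\tau\|^2\le\rho^2\eta$.

Each entry of $\rho k\tau$ is at most $\rho$. A covered opinion therefore contributes at least $(1-\rho)^2\ell_j$ to this squared norm. So $(1-\rho)^2s\rho k\le\rho^2\eta$, which gives $\rho\ge0.999$. Also, $\ell_j(\ell_j-1)\le2(\ell_j-1)^2$ when $\ell_j\ge2$, and thus
$$\sum_{i\ne i'\in\mathcal S^*}K_{ii'}=\sum_j\ell_j(\ell_j-1)\le2\eta. \tag{4}$$

Let $E\subseteq\mathcal S^*$ consist of the reviews that lie in $F$ or cover an opinion with $\ell_j>s$. By (4), $|E|\le4\|w\|^2+2\eta/s\le6\eta/s$. By (3) and (4),
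$$\big\|\mathbf R1_E-|E|\tau\big\|^2\le\|\mathbf R1_E\|^2+|E|^2\|\tau\|^2\le(s|E|+2\eta)+s|E|\le14\eta .$$
The set $\mathcal S^*\setminus E$ has at least $0.99k$ reviews and covers each opinion at most $s$ times. It therefore gives an integral feasible solution, whose value is at most $(1+\sqrt{14})^2\eta+2\eta\le25\eta$.

For the last claim, note that
$$k\|\tau\|\ge\|\ell\|-\sqrt\eta\ge\sqrt{s\rho k}-\sqrt\eta\ge0.99\sqrt{sk}.$$
Hence $\|\mu\|\ge|p|\,\|\tau\|-5\sqrt\eta\ge0.97\sqrt{sk}$. If $j$ is not good, then $\mu_j\le2(\mu_j-|p|\tau_j)$. These opinions contribute at most $100\eta$ to $\|\mu\|^2$, and the claim follows. □

Fix an optimal solution. Write $i\sim h$ if $i\ne h$ and the two reviews share a good opinion. Then
$$\sum_{h\sim i}p_h\le2s\qquad\text{for every }i. \tag{5}$$
Put $v_i=p_i(1-p_i)$ and $\omega_{ii'}=\sum_{h:\,h\sim i,\,h\sim i'}p_h$. We use a weighted count of edges and a weighted count of triangles:
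$$M=\sum_{i\sim i'}K_{ii'}v_iv_{i'},\qquad \Gamma=\sum_{i\ne i'}K_{ii'}p_ip_{i'}\omega_{ii'} .$$

Both of the following algorithms output a random $X\in[0,1]^n$ with mean $p$. In particular, $X$ vanishes on $F$. We evaluate them through
$$\mathcal K(X)=\sum_{i\ne i'}K_{ii'}\mathrm{Cov}(X_i,X_{i'}),\qquad \mathcal A(X)=\sum_{i,i'}\big|\mathrm{Cov}(X_i,X_{i'})\big| .$$

### 4.3 The `Tilt` algorithm

`Tilt` samples part of the reviews, and lowers the weight of a remaining review when many of its neighbors were sampled.

Give each unordered pair $i\sim i'$ the weight $K_{ii'}v_iv_{i'}$. The total weight is $M/2$, so the greedy algorithm finds a cut $(I,J)$ of weight at least $M/4$. For $h\in I$, draw $X_h\in\{0,1\}$ independently with mean $p_h$.

Let $\sigma=\lceil\sqrt s\rceil$, and let $\psi$ clip its argument to $[-4\sigma,4\sigma]$. For $i\in J$, set
$$Z_i=\sum_{h\in I,\ h\sim i}(X_h-p_h),\qquad f_i=\frac{\psi(Z_i)-\mathbb E\psi(Z_i)}{8\sigma},\qquad X_i=p_i-v_if_i .$$
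The expectation is computed by dynamic programming. Since $|f_i|\le1$, we have $X_i\in[0,1]$.

**Lemma 8.** *The output of `Tilt` satisfies $\mathcal K(X)\le-\dfrac M{24\sigma}+\dfrac\Gamma{64s}$ and $\mathcal A(X)\le4s^2k$.*

*Proof.* Let $h\in I$ and $i\in J$. If $h\not\sim i$, then $X_h$ and $X_i$ are independent. Otherwise,
$$\mathrm{Cov}(X_h,X_i)=-v_hv_i\big(\mathbb E[f_i\mid X_h=1]-\mathbb E[f_i\mid X_h=0]\big).$$
By (5), the sum $Z_i$ without the term of $h$ has variance at most $2\sigma^2$. By Chebyshev's inequality, it lies in $[-3\sigma,3\sigma]$ with probability at least $7/9$. In that event, neither value of $X_h$ causes clipping. As $\psi$ is nondecreasing and 1-Lipschitz, the difference of expectations lies between $1/(12\sigma)$ and $1/(8\sigma)$. Ordered pairs across the cut thus contribute at most $-M/(24\sigma)$ to $\mathcal K(X)$.

Next, expose the variables $X_h$ one at a time. The martingale difference of $f_i$ at step $h$ vanishes unless $h\sim i$, and its absolute value is at most $|X_h-p_h|/(8\sigma)$. Differences at distinct steps are orthogonal. Hence
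$$|\mathrm{Cov}(f_i,f_{i'})|\le\frac{\omega_{ii'}}{64s}\qquad\text{for all }i,i'\in J .$$
Pairs within $J$ contribute at most $\Gamma/(64s)$ to $\mathcal K(X)$, and pairs within $I$ contribute zero.

Finally, by (5), the terms of $\mathcal A(X)$ within $I$, across the cut, and within $J$ sum to at most $k$, $sk/2$ and $sk/16$, respectively. □

### 4.4 The `Patch` algorithm

The loss in Lemma 8 comes from triangles. `Patch` gains from them, by clustering reviews around random centers as in [6].

Activate each review $h$ independently with probability $p_h/(8s)$. The *cell* of an active $h$ consists of the reviews $i\sim h$ that have no other active neighbor under $\sim$. Independently for each cell, draw a set from $\nu_h$, and let $X$ agree with its indicator on the cell. For reviews in no cell, set $X_i=p_i$.

**Lemma 9.** *The output of `Patch` satisfies $\mathcal K(X)\le\sum_{i\ne i'}K_{ii'}y_{ii'}-\dfrac\Gamma{16s}$ and $\mathcal A(X)\le4s^2k$.*

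*Proof.* Conditioned on the cells, $X$ has mean $p$. So for $i\ne i'$,
$$\mathrm{Cov}(X_i,X_{i'})=(y_{ii'}-p_ip_{i'})\Pr[i\text{ and }i'\text{ share a cell}].$$
Let $h$ be a common neighbor of $i$ and $i'$. By (5), with probability at least $1/2$ no other neighbor of either review is active. Both reviews therefore lie in the cell of $h$ with probability at least $p_h/(16s)$. These events are disjoint for different $h$. The probability of sharing a cell is thus at least $\omega_{ii'}/(16s)$, which proves the first bound.

Within a cell, $\sum_{i'\ne i}y_{ii'}\le s^2p_i$, because the drawn sets have size at most $s^2$. Also $\sum_{i'}p_{i'}\le2s$ over the cell, by (5). The variances sum to at most $k$. Hence $\mathcal A(X)\le(s^2+2s+1)k\le4s^2k$. □

## 5. ANALYSIS

We mix the two roundings in the proportion that cancels $\Gamma$.

**Algorithm 1** The `Tilt-or-Patch` algorithm

1. If $k<10^4s^3$, return an optimal selection found by exhaustive search.
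2. Compute $w$ and record `Pipage`$(w)$.
3. Solve the local relaxation. If it is infeasible, go to step 5.
4. Repeat $1000\lceil\sqrt s\rceil$ times: draw $X$ by `Tilt` with probability $4/5$, and by `Patch` otherwise. If $|X|\le2k$, record `Pipage`$(u(X))$.
5. Return the recorded selection of least error.

*Proof of Theorem 2.* The running time is $n^{O(s^3)}$ times a polynomial in the input size. We may assume $k\ge10^4s^3$. If $\mathrm{OPT}>\delta\sqrt s/k$ or $s\|w\|^2>\eta$, then step 2 already meets the guarantee, by Lemma 5. So assume that Lemma 7 applies.

Consider one draw of $X$. Both roundings have mean $p$, so covariances average over the mixture. Lemmas 8 and 9 give $\mathcal A(X)\le4s^2k$ and
$$\mathcal K(X)\le-\frac M{30\sigma}+\sum_{i\ne i'}K_{ii'}y_{ii'} . \tag{6}$$

To bound $M$, let $\alpha_j=\sum_{i:\,j\in R_i}p_i^2$, so that $\sum_j\alpha_j=s\|p\|^2$. Counting pairs through their good opinions gives
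$$M\ge\sum_{j\text{ good}}\big((\mu_j-\alpha_j)^2-\alpha_j\big)\ge\sum_{j\text{ good}}(\mu_j^2-5\alpha_j)\ge0.9sk-5s\|p\|^2 . \tag{7}$$

The $(i,i')$ entry of the matrix of $Q$ is
$$K_{ii'}\mathbf 1[i\ne i']+\|\tau\|^2-\langle R_i,\tau\rangle-\langle R_{i'},\tau\rangle .$$
By (3), the terms involving $\tau$ add up to at most $2s/k$ in absolute value. Combining this with (6), (7) and $1\le\sigma\le2\sqrt s$, we get
$$\begin{aligned}
\mathbb E\,Q(X)&\le Q(p)+\mathcal K(X)+\frac{2s}k\mathcal A(X)\\
&\le V-s\|p\|^2-\frac M{30\sigma}+8s^3\\
&\le25\eta-0.015\sqrt s\,k+8s^3 .
\end{aligned}$$

It remains to account for draws with $|X|>2k$. We always have $-Q(X)\le s|X|$. If $|X|>2k$, then $|X|\le2(|X|-|p|)^2/k$, because $|p|\le k$. These draws therefore contribute at most $2s\,\mathcal A(X)/k\le8s^3$ to $\mathbb E[-Q(X)]$.

Let $G=\max\{0,-Q(X)\}$ if $|X|\le2k$, and $G=0$ otherwise. Then
$$\mathbb E\,G\ge0.015\sqrt s\,k-25\eta-16s^3\ge0.013\sqrt s\,k .$$
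Since $G\le2sk$, we have $G\ge0.004\sqrt s\,k$ with probability at least $0.004/\sqrt s$. In that event, by Lemmas 5 and 6, step 4 records a selection of error at most $(s-0.001\sqrt s)/k$. Some repetition succeeds with probability at least $1-e^{-4}>2/3$. □

## 6. CONCLUSIONS

For reviews of large fixed length $s$, we widened the hardness gap for CRS from order $1/k^2$ to $(s-O(\sqrt s))/k$, using a randomized reduction with the mean as the target. For rare, attainable targets, we gave an algorithm that matches this bound up to the constant in front of $\sqrt s$. The algorithm serves to locate the threshold and is not intended for practical use. It remains open to find that constant, to derandomize the reduction, and to determine the second-order term when opinions may have frequency above $1/k$.
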